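# Convergence of Online Kernel Subspace Tracking via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel subspace tracker of Sheikholeslami, Berberidis, and Giannakis comes with the guarantee that, for i.i.d. data and bounded iterates, the gradient of the empirical cost vanishes almost surely. This note gives a short, self-contained proof. Instead of following the cost, it follows one quadratic form of the iterate, namely the data energy along its columns. Convexity of this form removes all second-order terms, and the result follows from the law of large numbers and the convergence of a nonnegative supermartingale. The feature space may be infinite dimensional, and the step size may depend on the current datum. The published statement omits the requirement that the step sizes have a divergent sum. For the published algorithm, this requirement is shown to be necessary as well as sufficient.

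## I. Introduction

Kernel methods become affordable on data streams once the lifted data are summarized by a low-rank subspace that is refreshed with each new datum. The tracker of [1] does this by alternating ridge regression for the features with a stochastic gradient descent (SGD) step for the subspace. Its main guarantee [1, Prop. 2] is that the iterates are asymptotically stationary for the running empirical cost.

Two routes to such guarantees are known. The first, sketched in [1], goes back to [2], was applied to SGD subspace tracking in [3], and is developed in general form in [4]. It builds majorizing surrogates and shows, through uniform empirical-process bounds, that their values form a quasi-martingale. It then proves that the surrogate gap closes, and passes from costs to gradients.

The second and shorter route is the general theory of nonconvex SGD [5], [6]. It combines a descent inequality with summability of the squared steps, and then needs a separate argument to turn a lower limit into a limit. Those theorems do not apply directly here, because the step size depends on the current datum, the regularizer varies with time, and the stochastic gradient can have infinite variance.

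The present note uses neither surrogates nor descent of the cost. The data energy along the iterate controls the gradient, and it drifts upward whenever it exceeds a fixed positive level. Since it is bounded, it must tend to zero. Section II states the problem, and Section III contains the entire proof. Section IV, on which the proof does not depend, examines the hypotheses.

Three devices are borrowed. Dropping the nonnegative second-order term of a squared projection is familiar from incremental PCA [7, App. A]. Telescoping the differences of monotone step sizes is standard for adaptive gradient methods [6], [8]. Obtaining both convergence and a summable drift from one supermartingale is the pattern of Robbins and Siegmund [9]. The contribution here is the choice of the quantity to which they are applied.

## II. Preliminaries and Problem Statement

Let $\phi_n:=\phi(x_n)$ be the lifted data in a separable real Hilbert space of dimension $\bar D\le\infty$, so that $\|\phi_n\|^2=\kappa(x_n,x_n)$ for the kernel $\kappa$. Matrices carry the Hilbert–Schmidt inner product $\langle V,V'\rangle:=\operatorname{tr}(V^\top V')$ and its norm $\|\cdot\|$. Given $\lambda>0$, the cost of a $\bar D\times r$ matrix $L$ at time $n$ is

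$$
F_n(L):=\frac1n\sum_{\nu=1}^n\min_{q\in\mathbb R^r}\Big\{\frac12\|\phi_\nu-Lq\|^2+\frac\lambda2\|q\|^2\Big\}+\frac{\lambda}{2n}\|L\|^2. \tag{1}
$$

With $L_n$ standing for the iterate $\bar{\mathbf L}[n]$ of [1], the tracker computes, for $n\ge2$,

$$
q_n=(L_{n-1}^\top L_{n-1}+\lambda I)^{-1}L_{n-1}^\top\phi_n, \tag{2}
$$

$$
L_n=L_{n-1}-\mu_nG_n,\qquad G_n:=\frac\lambda nL_{n-1}-(\phi_n-L_{n-1}q_n)q_n^\top. \tag{3}
$$

Algorithm 2 of [1] starts from $L_1=\phi_1\mathbf 1^\top$, while Section III allows any $L_1$. The step sizes are

$$
\mu_n=\frac1{\gamma_1+\dots+\gamma_n},\qquad \gamma_n\ge\|q_n\|^2+\frac\lambda n, \tag{4}
$$

where $q_1:=0$. The lower bound on $\gamma_n$ is the operator norm of the Hessian of the $n$-th instantaneous cost. In particular, $1/\lambda\ge\mu_1\ge\mu_2\ge\dots>0$.

Let $\mathcal F_n$ be the information available at time $n$. Thus $x_n$, $\gamma_n$, and $L_n$ are $\mathcal F_n$-measurable, while $x_{n+1}$ is independent of $\mathcal F_n$.

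Recursion (3) is derived in [1] as SGD on an expected cost, which is taken to be finite. This amounts to $\mathbb E\,\kappa(x,x)<\infty$, a condition left implicit in [1] and assumed throughout this note. It holds for every bounded kernel, and it is weaker than the bounded-data assumptions of [2]–[4]. Define

$$
C:=\mathbb E[\phi_1\phi_1^\top],\qquad C_n:=\frac1n\sum_{\nu=1}^n\phi_\nu\phi_\nu^\top .
$$

Only two limit theorems are needed.

- *Strong law of large numbers* [10]: averages of i.i.d. elements of a separable Hilbert space with finite expected norm converge in norm to their mean, almost surely (a.s.). Since $\|\phi\phi^\top\|=\|\phi\|^2$, this gives $\|C_n-C\|\to0$ a.s. for i.i.d. data.
- *Doob's theorem* [11, Ch. 11]: a nonnegative supermartingale converges a.s. to a finite limit.

## III. Convergence Analysis

The two assumptions of [1] are as follows.

**(A1)** *The data $\{x_n\}$ are i.i.d.*

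**(A2)** *The iterates satisfy $\sup_n\|L_n\|<\infty$.*

**Proposition 1.** *Under (A1), almost surely on the event that (A2) holds and $\sum_n\mu_n=\infty$,*

$$
\lim_{n\to\infty}\|\nabla F_n(L_n)\|=0. \tag{5}
$$

*Moreover, $CL_n\to0$, and every weak cluster point of $\{L_n\}$ is a stationary point of the expected cost.*

This is [1, Prop. 2] with the condition $\sum_n\mu_n=\infty$ made explicit. Proposition 2 below shows that the statement is false without it. The condition is automatic whenever $\gamma_n=O(1+\|q_n\|^2)$, which covers both bounded $\gamma_n$ and equality in (4). Indeed, comparing $q_n$ with $q=0$ gives $\|q_n\|^2\le\|\phi_n\|^2/\lambda$, so that $1/\mu_n=O(n)$ by the strong law.

*Proof:* The quantity to be followed is the energy

$$
u_n:=\langle L_n,CL_n\rangle\ge0 .
$$

**Step 1. The energy controls the gradient.** For a given $L$, put

$$
S:=(L^\top L+\lambda I)^{-1},\qquad R:=I-LSL^\top=\lambda(LL^\top+\lambda I)^{-1}.
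$$

For a datum $\phi$, the inner minimizer in (1) is $q=SL^\top\phi$, with residual $\phi-Lq=R\phi$. This minimizer is smooth in $L$, and the derivative in $q$ vanishes there. It may therefore be held fixed when differentiating in $L$. Hence

$$
\nabla F_n(L)=\frac\lambda nL-RC_nLS,\qquad G_n=\Big[\frac\lambda nL-R\phi_n\phi_n^\top LS\Big]_{L=L_{n-1}}. \tag{6}
$$

Likewise, the expected cost $\lim_nF_n(L)$ has gradient $-RCLS$.

If $\|L\|\le M$, the spectra of $R$ and $\lambda S$ lie in $[\lambda/(M^2+\lambda),1]$. With $c:=\lambda/(M^2+\lambda)^2$, every $\bar D\times r$ matrix $V$ then satisfies

$$
\|RVS\|\le\frac{\|V\|}\lambda,\qquad \langle V,RVS\rangle=\|R^{1/2}VS^{1/2}\|^2\ge c\|V\|^2. \tag{7}
$$

Thus, for $\|L_n\|\le M$,

$$
\|\nabla F_n(L_n)\|\le\frac{\lambda M}n+\frac{M\|C_n-C\|+\|CL_n\|}\lambda,\qquad \|CL_n\|^2\le\|C\|\,u_n .
$$

So $u_n\to0$ implies both (5) and $CL_n\to0$. The latter gives $CL=0$, and hence stationarity, at every weak cluster point $L$. It remains to prove that $u_n\to0$.

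**Step 2. The energy drifts upward.** Expanding $u_n$ by (3) and dropping the term $\mu_n^2\langle G_n,CG_n\rangle\ge0$ gives

$$
u_n\ge u_{n-1}+\mu_nY_n,\qquad Y_n:=-2\langle CL_{n-1},G_n\rangle. \tag{8}
$$

Fix $M,\epsilon>0$. Set $U:=\|C\|M^2$ and $\delta:=c\epsilon^2/M^2$, and define the events

$$
B_n:=\Big\{\max_{\nu\le n}\|L_\nu\|\le M\Big\},\qquad A_n:=B_n\cap\{u_n>\epsilon\}.
$$

On $B_n$ we have $u_n\le M\|CL_n\|\le U$. On $A_{n-1}$ we therefore have $\|CL_{n-1}\|>\epsilon/M$, and (6)–(7) yield

$$
|Y_n|\le Z_n:=2U\Big(\lambda+\frac{\|\phi_n\|^2}\lambda\Big),
$$

$$
\mathbb E[Y_n\mid\mathcal F_{n-1}]=2\langle CL_{n-1},RCL_{n-1}S\rangle-\frac{2\lambda}nu_{n-1}\ge2\delta-\frac{2\lambda U}n,
$$

with $R$ and $S$ evaluated at $L_{n-1}$.

Because $\mu_n$ may depend on $x_n$, we replace it by $\mu_{n-1}$ after truncating $Y_n$. Since $\mathbb EZ_1<\infty$, there is an integer $T\ge1$ with $2\lambda U/T+\mathbb E(Z_1-T)_+\le\delta$. Let $X_n:=\min(Y_n,T)$. On $A_{n-1}$ we have $X_n\ge Y_n-(Z_n-T)_+$, so

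$$
\mathbb E[X_n\mid\mathcal F_{n-1}]\ge\delta\quad\text{on }A_{n-1},\ \text{for } n>T. \tag{9}
$$

Also, since $X_n\le Y_n$, $X_n\le T$, and $\mu_n\le\mu_{n-1}$, inequality (8) gives

$$
u_n-T\mu_n\ge u_{n-1}-T\mu_{n-1}+\mu_{n-1}X_n. \tag{10}
$$

**Step 3. A bounded energy must vanish.** Define

$$
W_n:=\mathbf 1_{B_n}\big[U+T\mu_n-(u_n-\epsilon)_+\big]\in[0,\,U+T/\lambda].
$$

We claim that

$$
W_n\le W_{n-1}-\mathbf 1_{A_{n-1}}\mu_{n-1}X_n. \tag{11}
$$

The right side is always nonnegative, because $W_{n-1}\ge T\mu_{n-1}\ge\mu_{n-1}X_n$ on $A_{n-1}$. This proves (11) outside $B_n$, where $W_n=0$. On $B_n\subseteq B_{n-1}$, it follows from (10) if $u_{n-1}>\epsilon$, and from $\mu_n\le\mu_{n-1}$ otherwise.

Combining (9) and (11), for $n>T$,

$$
\mathbb E[W_n\mid\mathcal F_{n-1}]\le W_{n-1}-\delta\mu_{n-1}\mathbf 1_{A_{n-1}}.
$$

By Doob's theorem, $W_n$ converges a.s. Taking expectations and summing gives $\delta\,\mathbb E\sum_{n\ge T}\mu_n\mathbf 1_{A_n}\le\mathbb EW_T$, so that $\sum_n\mu_n\mathbf 1_{A_n}<\infty$ a.s.

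Now restrict to the event where $\sup_n\|L_n\|\le M$ and $\sum_n\mu_n=\infty$. There $(u_n-\epsilon)_+$ converges, because $W_n$ and $\mu_n$ do. It is also zero infinitely often, because $\sum_n\mu_n\mathbf 1_{A_n}$ is finite while $\sum_n\mu_n$ is not. Its limit is therefore zero, that is, $\limsup_nu_n\le\epsilon$. Letting $M$ and $1/\epsilon$ range over the positive integers completes the proof. $\blacksquare$

**Remark 1.** The proof uses (4) only to know that the step sizes are bounded and nonincreasing. It needs no Lipschitz estimate for the gradient, no variance bound, and no square summability, because the second-order term in (8) has the favorable sign. No oscillation argument is needed either, since the quantity shown to converge is the same one shown to vanish infinitely often.

## IV. Role of the Hypotheses

This section concerns the algorithm as initialized in [1], with $L_1=\phi_1\mathbf 1^\top$ and $\kappa(x_1,x_1)>0$. Both propositions are proved in the Appendix.

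### A. Divergence of the step sizes

**Proposition 2.** *Under (A1), almost surely on the event $\sum_n\mu_n<\infty$, assumption (A2) holds and $\nabla F_n(L_n)$ converges to a nonzero limit.*

For example, take a Gaussian kernel, any data distribution, and $\gamma_n=(\lambda+1/\lambda)n$. Every printed hypothesis of [1, Prop. 2] is met, yet (5) fails a.s. The earlier analysis in [3] excludes this case by taking the $\gamma_n$ bounded.

Together, Propositions 1 and 2 show that under (A1)–(A2), and up to a null set, (5) holds *if and only if* $\sum_n\mu_n=\infty$. Proposition 1 thus covers every step-size sequence (4) for which the published conclusion is true.

### B. Boundedness of the iterates

By (2), $L_{n-1}^\top(\phi_n-L_{n-1}q_n)=\lambda q_n$. Hence

$$
\langle L_{n-1},L_n\rangle=\Big(1-\frac{\lambda\mu_n}n\Big)\|L_{n-1}\|^2+\lambda\mu_n\|q_n\|^2 .
$$

The Cauchy–Schwarz inequality then gives, for $n\ge2$,

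$$
\|L_n\|\ge\Big(1-\frac{\lambda\mu_n}n\Big)\|L_{n-1}\|,\qquad\text{where }\frac{\lambda\mu_n}n\le\frac12. \tag{12}
$$

This parallels the monotonicity of the norm in Krasulina's method [7, App. A].

**Remark 2.** The conclusion $CL_n\to0$ shows that (A2) is much more restrictive than it appears. Suppose that $C$ has finite rank and that $\gamma_n$ stays between two positive constants. By (12), $\|L_n\|$ is bounded away from zero. The columns of $L_n$ lie a.s. in the range of $C$ (see the Appendix), so $CL_n\not\to0$. By Proposition 1, (A2) then fails a.s. The cause lies in the cost (1), whose penalty on $L$ fades with $n$ while its penalty on $q$ does not.

For such step sizes, the guarantee nevertheless survives without (A2), whatever the rank of $C$.

**Proposition 3.** *Under (A1) alone, (5) holds almost surely on the event that $\sum_n\mu_n=\infty$ and $\sum_n\mu_n/n<\infty$.*

## V. Concluding Remarks

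Asymptotic stationarity of the tracker (2)–(4) follows from one supermartingale built on the energy $\langle L,CL\rangle$. The argument needs only a second moment of the lifted data, and it holds under the exact condition on the step sizes. It also shows what bounded iterates entail, namely that they become asymptotically orthogonal to the data. The preconditioned and budgeted variants in [1] were not considered here.

## VI. Appendix

*Proof of Proposition 2:* Let $z_n:=\lambda+\|\phi_n\|^2/\lambda$, so that $\|G_n\|\le z_n\|L_{n-1}\|$ by (6)–(7). The strong law gives $\sum_{\nu\le n}z_\nu=O(n)$. Since $\mu_n$ is nonincreasing and summable, summation by parts yields $\sum_n\mu_nz_n<\infty$. Therefore

$$
\sup_n\|L_n\|\le\|L_1\|\prod_{\nu\ge2}(1+\mu_\nu z_\nu)<\infty,
$$

which is (A2). It follows that $\sum_n\|L_n-L_{n-1}\|<\infty$, so $L_n$ converges to some $L_\infty$. By (12), $L_\infty\ne0$.

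Let $P$ be the orthogonal projector onto $\ker C$. Since $\mathbb E\|P\phi_n\|^2=\operatorname{tr}(PCP)=0$, we have $P\phi_n=0$ for all $n$, a.s. The columns of $L_n$ are linear combinations of $\phi_1,\dots,\phi_n$, so $PL_n=0$ and $PL_\infty=0$. As $L_\infty\ne0$, this forces $CL_\infty\ne0$.

Finally, (6) gives $\nabla F_n(L_n)\to-RCL_\infty S$, with $R$ and $S$ evaluated at $L_\infty$. Both are invertible, so the limit is nonzero. $\blacksquare$

*Proof of Proposition 3:* By (12), the ratio $\|L_n\|/\prod_{\nu=2}^n(1-\lambda\mu_\nu/\nu)$ is nondecreasing, and its denominator has a positive limit. So either $\|L_n\|$ is bounded, in which case Proposition 1 applies, or $\|L_n\|\to\infty$.

Consider the second case. Since $LS=RL/\lambda$, equations (3) and (6) express $L_n$ as an operator applied to $L_{n-1}$ from the left. Every iterate thus has rank at most one, as $L_1$ does. For such a matrix,

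$$
\|LS\|=\frac{\|L\|}{\|L\|^2+\lambda}\le\frac1{2\sqrt\lambda}.
$$

Because $\mu_n\to0$, the strong law gives

$$
\|L_n\|\le\|L_1\|+\frac1{2\sqrt\lambda}\sum_{\nu=2}^n\mu_\nu\|\phi_\nu\|^2=o(n).
$$

By (6), $\|\nabla F_n(L_n)\|\le\lambda\|L_n\|/n+\|C_n\|/\|L_n\|\to0$. $\blacksquare$

## References

[1] F. Sheikholeslami, D. Berberidis, and G. B. Giannakis, "Large-scale kernel-based feature extraction via low-rank subspace tracking on a budget," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1601.07947.

[2] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, vol. 11, pp. 19–60, 2010.

[3] M. Mardani, G. Mateos, and G. B. Giannakis, "Subspace learning and imputation for streaming big data matrices and tensors," *IEEE Trans. Signal Process.*, vol. 63, no. 10, 2015. arXiv:1404.4667.

[4] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," in *Proc. NIPS*, 2013. arXiv:1306.4650.

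[5] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM J. Optim.*, vol. 10, no. 3, pp. 627–642, 2000.

[6] X. Li and F. Orabona, "On the convergence of stochastic gradient descent with adaptive stepsizes," in *Proc. AISTATS*, 2019. arXiv:1805.08114.

[7] A. Balsubramani, S. Dasgupta, and Y. Freund, "The fast convergence of incremental PCA," in *Proc. NIPS*, 2013. arXiv:1501.03796.

[8] X. Chen, S. Liu, R. Sun, and M. Hong, "On the convergence of a class of Adam-type algorithms for non-convex optimization," in *Proc. ICLR*, 2019. arXiv:1808.02941.

[9] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.

[10] E. Mourier, "Éléments aléatoires dans un espace de Banach," *Ann. Inst. H. Poincaré*, vol. 13, pp. 161–244, 1953.

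[11] D. Williams, *Probability with Martingales*. Cambridge University Press, 1991.
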